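# Boosting Variational Inference Without an Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting variational inference grows a mixture approximation of a posterior one component at a time. Its convergence theory assumes an oracle that solves a non-convex problem to global accuracy at every iteration, whereas implementations run stochastic gradient descent. We remove the oracle assumption. For Gaussian components with learned means and covariances, we show that projected stochastic gradient descent with a correlated minibatch solves the inner problem globally, in a number of steps that does not depend on the dimension. No truncation, smoothness, log-concavity or isoperimetry is needed. Boosting then comes within $\varepsilon$ of the best mixture after $D\exp(O((v+R^2)^2R^4/\varepsilon^2))$ evaluations of the unnormalized posterior. Here $D$ and $R$ are the dimension and diameter of the parameter set, and $v$ measures the fluctuation of the log importance weights. Under the gap exponential time hypothesis, this exponent is optimal among all algorithms, up to a constant factor, whenever $v\ge R^2$.

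## 1 Introduction

Variational inference replaces an intractable posterior by the closest member of a tractable family. A single Gaussian is often too crude. Boosting improves on it by adding Gaussian components to a mixture one after another [2, 3].

Locatello, Khanna, Ghosh and Rätsch [1] identified boosting with the Frank-Wolfe algorithm and derived an $O(1/T)$ rate after $T$ iterations. Each iteration calls a linear minimization oracle (LMO), whose objective is linear in the new density but non-convex in its parameters. Their analysis tolerates an approximate answer, but the approximation must be relative to the *global* optimum. They proposed to compute it by projected stochastic gradient descent (SGD).

Two questions remained. The first is whether SGD delivers the accuracy that the theory requires, an issue raised explicitly in [4]. The second, posed in [1], is whether the guarantee means anything in high dimensions. Together they look discouraging, because globally minimizing a general smooth function on a ball takes exponentially many queries in the dimension.

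The LMO objective, however, is a Gaussian average. A sample from the current Gaussian could plausibly have come from any Gaussian on the segment leading to the global minimizer. If it had, SGD would behave as on a convex problem. The cost of this change of measure depends on the length of the segment and not on the dimension. This observation leads to the following contributions.

- We prove that SGD with a constant step size reaches an approximate global minimizer of the LMO in a dimension-free number of steps, from any starting point (Theorems 4 and 6).
- We obtain a global convergence guarantee for boosting that uses only pointwise evaluations of the posterior (Theorem 2). For log-Lipschitz perturbations of a Gaussian, boosting competes with the best $K$-component mixture in time polynomial in the dimension and quasi-polynomial in $K$ (Corollary 3).
- We show that the gradient estimator matters. With the independent minibatch of [1], the LMO can take exponentially many steps in the dimension (Proposition 8).
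- We prove a conditional lower bound for all algorithms that matches our exponent in all three of its parameters when $v\ge R^2$ (Theorem 9).

### 1.1 Related work

Later analyses of boosting have relaxed the truncation used in [1], changed the divergence, adapted the step size, and added statistical guarantees [4, 5, 6, 7]. All of them assume a globally accurate solver for the component problem.

Guarantees that need no such solver are available for a single Gaussian and a log-concave posterior [8, 9, 10]. For mixtures, Huix et al. [11] bound the gradient norms along particle gradient descent. Langevin methods converge globally on non-convex problems [12, 13], but their general bounds are exponential in the dimension. Dimension-free versions require the important directions to be specified in advance by a kernel [14]. Kleinberg, Li and Yuan [15] analyze SGD under the *assumption* that a smoothed objective is one-point convex. Azizian et al. [16] describe its global convergence time through small-step large deviations. We know of no earlier dimension-free global guarantee for the component problem.

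Our proof combines Zinkevich's regret inequality [17] with a change of measure of the kind used for large deviation lower bounds. Evaluating a gradient at a uniform point of a segment is a device from [18, 19], where it is used to find stationary points. Here the segment ends at the unknown minimizer and appears only in the analysis. De, Mossel and Neeman [20] showed that Gaussian smoothing makes bounded functions nearly low-dimensional, which helps explain why such a result is possible. Exponents of order $1/\varepsilon^2$ are familiar from approximation schemes based on regularity lemmas [21, 22]. The outer loop follows the usual Frank-Wolfe argument [23].

Section 2 fixes the problem and Section 3 states the assumptions. Section 4 gives the algorithms and their guarantees, and Section 5 the lower bound. Proofs are in the appendices.

**Notation.** We write $D^{KL}$ for the Kullback-Leibler divergence. A parameter $\theta=(m,\Sigma)$ consists of a vector in $\mathbb R^d$ and a symmetric matrix. Parameters carry the Euclidean norm $|\theta|^2=|m|^2+\|\Sigma\|_F^2$. The density of $\mathcal N(m,\Sigma)$ is $s_\theta$, and $\mathrm{proj}_\Theta$ is Euclidean projection onto $\Theta$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

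## 2 Variational Inference Problem Setting

Let $p_{\mathbf x}$ be a posterior density on $\mathbb R^d$. We can evaluate a positive function $p$ proportional to it. The negative evidence lower bound is

$$
f(q)=\mathbb E_q\log\frac qp ,
$$

which differs from $D^{KL}(q\|p_{\mathbf x})$ by a constant.

Given a parameter set $\Theta$, the atoms are $\mathcal A=\{s_\theta:\theta\in\Theta\}$. We write $\mathrm{conv}(\mathcal A)$ for the set of all mixtures $\int s_\theta\,d\mu(\theta)$. The goal is to approach

$$
f^\star=\inf_{q\in\mathrm{conv}(\mathcal A)}f(q).
$$

At a mixture $q$, the LMO asks for a minimizer over $\Theta$ of

$$
g(\theta)=\mathbb E_{s_\theta}h,\qquad h=\log\frac qp. \tag{1}
$$

## 3 Parameter Restricted Densities for Variational Inference

Like [1], we exclude degenerate atoms by a lower bound on the covariance. A linear change of variables makes that bound the identity. We restrict the parameters but do not truncate the densities.

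Define the *spread* of a function by

$$
\mathrm{spr}(h)=\sup_{\theta\in\Theta}\ \inf_{b\in\mathbb R}\|h-b\|_{L^4(s_\theta)}.
$$

This seminorm ignores additive constants, so the normalization of $p$ plays no role. Fix an initial atom $q^0=s_{\theta^0}$ and let $\ell=\log(p/q^0)$ be its log importance weight. We assume the following.

**A1.** $\Theta$ is compact and convex, with affine dimension $D\ge1$ and diameter at most $R$, where $R\ge1$. Every $(m,\Sigma)\in\Theta$ has $\Sigma\succeq I$.

**A2.** $\mathrm{spr}(\ell)\le v$.

We have $D\le d$ for a fixed covariance, $D\le2d$ for diagonal covariances, and $D\le2d^2$ in general. Set

$$
\lambda=\max_{\theta,\theta'\in\Theta}\big\|\Sigma'^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}\big\|_{\rm op},
\qquad a=\frac1{\max\{1,2\lambda\}}.
$$

Since $\lambda\le R$, we always have $a\ge1/(2R)$. If the covariance is fixed, then $a=1$.

**Lemma 1.** *Assume A1. For every $s\in\mathcal A$ and $q\in\mathrm{conv}(\mathcal A)$,*

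$$
\mathbb E_s(s/q)^a\le e^{2aR^2},\qquad \|\log(q/s)\|_{L^4(s)}\le7R^2.
$$

*If A2 also holds, then $\mathrm{spr}(\log(q/p))\le v+14R^2$.*

**Discussion:** A2 allows multimodal and discontinuous posteriors. It holds with a dimension-free $v$ when $\ell$ is bounded, and when $\ell$ is Lipschitz and the covariances are bounded in operator norm. By Lemma 1, it also holds with $v=14R^2$ whenever $p_{\mathbf x}\in\mathrm{conv}(\mathcal A)$. This last condition is the untruncated form of the assumption in [1, Theorem 8].

## 4 Functional Frank-Wolfe Without an Oracle

Algorithm 1 is fixed-step boosting. Its LMO is implemented by Algorithm 2, which is described in Section 4.1.

> **Algorithm 1: Boosting** (inputs $T,\varepsilon,\beta$)
>
> 1. Start from $q^0$ and set $w=v+14R^2$.
> 2. For $t=0,\dots,T-1$:
>    - obtain $\hat\theta_t$ from Algorithm 2 with inputs $(\log(q^t/p),\,w,\,\varepsilon,\,\beta/T)$;
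>    - set $\gamma_t=2/(t+2)$ and $q^{t+1}=(1-\gamma_t)q^t+\gamma_ts_{\hat\theta_t}$.

**Theorem 2.** *Assume A1 and A2, and let $\varepsilon,\beta\in(0,1)$ and $T\ge1$. With probability at least $1-\beta$, Algorithm 1 satisfies*

$$
f(q^T)-f^\star\le\varepsilon+\frac1a\left(\frac{4e^{2R^2}}{T+1}\right)^{a}.
$$

*For $T=\lceil4e^{2R^2}(a\varepsilon)^{-1/a}\rceil$, the error is at most $2\varepsilon$, and the total number of evaluations of $p$ is at most*

$$
D\,\exp\!\left(C\,\frac{(v+R^2)^2R^4}{\varepsilon^2}\right)\log^2\frac2\beta. \tag{2}
$$

**Discussion:** The algorithm computes no exact integral and solves no auxiliary non-convex problem. Apart from evaluating $p$, it samples Gaussians, evaluates the current mixture and projects onto $\Theta$. If evaluation and projection take polynomial time, its running time has the form (2) with $D$ replaced by a polynomial in $d$.

For a fixed covariance, the rate is $\varepsilon+O(1/T)$. The bound in [1, Theorem 8] is also exponential in the squared diameter, but it has a further dependence on $d$ and leaves out the cost of the oracle.

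The bound (2) is not a practical running time. It improves on exhaustive search when $v$, $R$ and $1/\varepsilon$ are small compared with $d$. In particular, it gives no improvement for a box of constant side length, where $R$ is of order $\sqrt d$. For a natural class of posteriors, however, a small $R$ is enough to compete with unrestricted components.

**Corollary 3.** *Let $q^0=\mathcal N(0,\sigma^2I)$ with $\sigma\ge1$, and suppose $\ell$ is $L_0$-Lipschitz. Let $f_K$ be the infimum of $f$ over mixtures of $K$ Gaussians with arbitrary means and arbitrary covariances $\Sigma\succeq I$. For $\varepsilon\in(0,1)$ and an explicit choice of $\Theta$, Algorithm 1 returns a mixture $q$ with $f(q)\le f_K+3\varepsilon$, with probability at least $2/3$, using*

$$
d^2\exp\big(\mathrm{poly}(\sigma,L_0,\log K,1/\varepsilon)\big)
$$

*evaluations of $p$. The output may have more than $K$ components.*

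### 4.1 Implementing the LMO

The main step is a general fact about SGD. It applies when the parameter affects the gradient estimate only through the law of the sample. Gradients are taken in the linear space $\mathcal V$ spanned by $\Theta-\Theta$. The convex term $\psi$ below is zero for the LMO and is used only in Corollary 7.

**Theorem 4.** *Let $\Theta$ be compact and convex with diameter at most $R$. Let $g$ and $\psi$ be continuously differentiable, with $\psi$ convex. Suppose that a probability kernel $(P_\theta)_{\theta\in\Theta}$ and a map $\Gamma$, which does not depend on $\theta$, satisfy*

$$
\mathbb E_{P_\theta}\Gamma=\nabla g(\theta),\qquad
\|\Gamma\|_{L^2(P_\theta)}+\max_\Theta|\nabla\psi|\le L,\qquad
D^{KL}(P_{\theta'}\|P_\theta)\le|\theta'-\theta|^2
$$

*for all $\theta,\theta'\in\Theta$. Set $N=\lceil4R^2L^2/\varepsilon^2\rceil$ and $\eta=R/(L\sqrt N)$. From any $\theta_0\in\Theta$, iterate*

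$$
\omega_l\sim P_{\theta_l},\qquad
\theta_{l+1}=\mathrm{proj}_\Theta\big(\theta_l-\eta(\Gamma(\omega_l)+\nabla\psi(\theta_l))\big).
$$

*Then*

$$
\Pr\Big[\min_{l<N}(g+\psi)(\theta_l)\le\min_\Theta(g+\psi)+\varepsilon\Big]\ \ge\ \tfrac14e^{-2NR^2/3}.
$$

The last two hypotheses pull in opposite directions. A single-sample score function estimator has second moment of order $D$. Averaging $D$ independent samples repairs this, but multiplies the divergence between the sampling laws by $D$. We satisfy both hypotheses by letting the samples share part of their noise.

Draw $y\sim\mathcal N(m,\Sigma-I/2)$ and independent standard Gaussian vectors $\xi_0,\dots,\xi_D$. Let $P_\theta$ be the law of $\omega=(y,\xi_0,\dots,\xi_D)$. Each point $z_j=y+\xi_j/\sqrt2$ has density $s_\theta$. Let $H(\xi)$ be the orthogonal projection of $(\sqrt2\,\xi,\ \xi\xi^\top-I)$ onto $\mathcal V$, and define

$$
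\Gamma(\omega)=\frac1D\sum_{j=1}^D\big(h(z_j)-h(z_0)\big)H(\xi_j). \tag{3}
$$

**Lemma 5.** *Assume A1 and $\mathrm{spr}(h)\le w$. Then $g(\theta)=\mathbb E_{s_\theta}h$ is smooth, and (3) satisfies the hypotheses of Theorem 4 with $\psi=0$ and $L=9w$.*

> **Algorithm 2: Stochastic LMO with a correlated minibatch** (inputs $h,w,\varepsilon,\beta$)
>
> 1. Set $L=9w$, $N=\lceil36R^2L^2/\varepsilon^2\rceil$, $\eta=R/(L\sqrt N)$ and $n=N\lceil4e^{2NR^2/3}\log(2/\beta)\rceil$.
> 2. From any $\theta_0\in\Theta$, take $n$ steps $\theta_{l+1}=\mathrm{proj}_\Theta(\theta_l-\eta\Gamma(\omega_l))$, with $\omega_l\sim P_{\theta_l}$.
> 3. For each $l<n$, estimate $g(\theta_l)$ by median-of-means from fresh samples, to accuracy $\varepsilon/3$ with failure probability $\beta/(2n)$.
> 4. Return the iterate $\hat\theta$ with the smallest estimate.

**Theorem 6.** *Assume A1, $\mathrm{spr}(h)\le w$, $0<\varepsilon\le w$ and $\beta\in(0,1)$. With probability at least $1-\beta$, Algorithm 2 returns $\hat\theta$ with $g(\hat\theta)\le\min_\Theta g+\varepsilon$. It evaluates $h$ at most $D\exp(Cw^2R^4/\varepsilon^2)\log^2(2/\beta)$ times.*

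**Discussion:** Algorithm 2 differs from the stochastic LMO of [1] in two ways: it uses the estimator (3), and it returns the best iterate. Whenever the Frank-Wolfe gap is at least $2\varepsilon$, a successful call is a $\delta$-approximate oracle in the sense of [1], with $\delta=1/2$.

Theorem 4 also covers ordinary Gaussian variational inference and the usual reparameterization gradient.

**Corollary 7.** *Assume A1, and let $\varepsilon,\beta\in(0,1)$.*

*(a) Under A2, SGD with selection of the best iterate minimizes $D^{KL}(s_\theta\|p_{\mathbf x})$ over $\Theta$ to global accuracy $\varepsilon$, with probability at least $1-\beta$. It uses at most $D\exp(C(v+R)^2R^4/\varepsilon^2)\log^2(2/\beta)$ evaluations of $p$.*

*(b) Suppose that $\Sigma=I$ throughout $\Theta$ and that $\ell$ is $L_0$-Lipschitz. Then (3) may be replaced by the single-sample gradient $\nabla h(z)$, $z\sim s_\theta$, with $L=L_0+R$. Boosting reaches error $2\varepsilon$, with probability at least $1-\beta$, after at most $\exp(C(L_0+R)^2R^4/\varepsilon^2)\log^2(2/\beta)$ evaluations of $\log p$ and its gradient. This number does not depend on $d$.*

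### 4.2 Independent Minibatches

For $\Sigma=I$, identify $\theta$ with the mean. The estimator of [1] is then

$$
G=\frac1S\sum_{j=1}^Sh(\theta+\xi_j)\,\xi_j, \tag{4}
$$

with independent standard Gaussian vectors $\xi_j$. No batch size gives it the guarantee of Theorem 6.

**Proposition 8.** *Let $d\ge2$, let $\Theta$ be the ball of radius $10$ in $\mathbb R^d$, and let $q^0=\mathcal N(0,I)$. There is a posterior with $v\le1$ for which the following holds in the first LMO call. For every $S\ge1$ and $\eta\in(0,1]$, projected SGD started at $0$ with the estimator (4) satisfies*

$$
\Pr\Big[\min_{l\le n}g(\theta_l)\le\min_\Theta g+0.05\Big]\le Cne^{-cd}\qquad(n\ge1).
$$

**Discussion:** On the same instance and at the same accuracy, Algorithm 2 uses $O(d)$ evaluations. The noise in (4) is spread evenly over all directions. A constant fraction of the noise in (3) lies along the one direction in which $h$ varies.

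## 5 A Matching Lower Bound

We use the randomized gap exponential time hypothesis [24, 25] in its bounded-occurrence form.

**Gap-ETH.** There are constants $c_0,\delta_0>0$ and $\Delta$ for which the following problem has no randomized algorithm with success probability $2/3$ and running time $O(e^{c_0n})$. The input is a formula with $n$ clauses of three literals, in which each variable occurs at most $\Delta$ times. The task is to distinguish satisfiable formulas from those in which every assignment violates at least $\delta_0n$ clauses.

**Theorem 9.** *Assume Gap-ETH. There is $c_1>0$ such that the following holds for all fixed $R\ge1$ and $v>0$. No randomized algorithm can, for every instance satisfying A1 and A2 and every $\varepsilon\in(0,1)$, output with probability $2/3$ a finite mixture of atoms $q$ with $f(q)\le f^\star+\varepsilon$ in time*

$$
\mathrm{poly}(d)\exp\!\left(c_1\frac{v^2R^4}{\varepsilon^2}\right).
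$$

*This remains true if the posterior is an explicitly given Gaussian, $\Sigma=I$, and $\Theta$ is a product of explicitly given polytopes in $\mathbb R^6$.*

**Discussion:** The constant $c_1$ does not depend on $R$ or $v$. For $v\ge R^2$, Theorems 2 and 9 therefore identify the optimal exponent as $v^2R^4/\varepsilon^2$, up to a constant factor. The lower bound concerns the mixture problem itself, so it also applies to methods that optimize all components jointly.

## 6 Conclusion

For Gaussian components, the global oracle in the theory of boosting can be replaced by stochastic gradient descent. The resulting algorithm approaches the best mixture with a number of posterior evaluations linear in the number of component parameters. Its dependence on the accuracy is exponential, and under Gap-ETH no algorithm has an exponent of smaller order. The hard instances are misspecified, and we leave open the optimal complexity when $p_{\mathbf x}\in\mathrm{conv}(\mathcal A)$.

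## References

[1] F. Locatello, R. Khanna, J. Ghosh, G. Rätsch. Boosting variational inference: an optimization perspective. AISTATS, 2018. arXiv:1708.01733.

[2] F. Guo, X. Wang, K. Fan, T. Broderick, D. Dunson. Boosting variational inference. arXiv:1611.05559.

[3] A. Miller, N. Foti, R. Adams. Variational boosting: iteratively refining posterior approximations. ICML, 2017.

[4] F. Locatello, G. Dresdner, R. Khanna, I. Valera, G. Rätsch. Boosting black box variational inference. NeurIPS, 2018.

[5] T. Campbell, X. Li. Universal boosting variational inference. NeurIPS, 2019.

[6] G. Dresdner, S. Shekhar, F. Pedregosa, F. Locatello, G. Rätsch. Boosting variational inference with locally adaptive step-sizes. arXiv:2105.09240.

[7] B. S. Guha, A. Bhattacharya, D. Pati. Statistical guarantees and algorithmic convergence issues of variational boosting. arXiv:2010.09540.

[8] M. Lambert, S. Chewi, F. Bach, S. Bonnabel, P. Rigollet. Variational inference via Wasserstein gradient flows. NeurIPS, 2022.

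[9] J. Domke, G. Garrigos, R. Gower. Provable convergence guarantees for black-box variational inference. NeurIPS, 2023.

[10] J. R. Park, U. Jang, Y. Chen. Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020.

[11] T. Huix, A. Korba, A. Durmus, E. Moulines. Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. ICML, 2024.

[12] M. Raginsky, A. Rakhlin, M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. COLT, 2017.

[13] L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. TMLR, 2022.

[14] B. Muzellec, K. Sato, M. Massias, T. Suzuki. Dimension-free convergence rates for gradient Langevin dynamics in RKHS. COLT, 2022.

[15] R. Kleinberg, Y. Li, Y. Yuan. An alternative view: when does SGD escape local minima? ICML, 2018.

[16] W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. The global convergence time of stochastic gradient descent in non-convex landscapes. ICML, 2025.

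[17] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[18] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML, 2020.

[19] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.

[20] A. De, E. Mossel, J. Neeman. Robust testing of low dimensional functions. STOC, 2021.

[21] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.

[22] V. Jain, F. Koehler, E. Mossel. The mean-field approximation: information inequalities, algorithms, and complexity. COLT, 2018.

[23] M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. ICML, 2013.

[24] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

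[25] P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP, 2017.

[26] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[27] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## A Proofs of Lemmas 1 and 5

We use the following standard facts in both appendices.

- A polynomial $Q$ of degree at most two in a Gaussian vector satisfies $\|Q\|_4\le3\|Q\|_2$, by hypercontractivity [26].
- Let $u$ be $L_0$-Lipschitz, and let $s$ be a Gaussian with covariance at most $\sigma^2I$. Then $\mathrm{Var}_s\,u\le\sigma^2L_0^2$ and $\|u-\mathbb E_su\|_{L^4(s)}\le2\sigma L_0$. Moreover, $|\mathbb E_{s'}u-\mathbb E_su|\le\sigma L_0\sqrt{2D^{KL}(s'\|s)}$ for every density $s'$ [27].
- For $\varepsilon\le w$, median-of-means estimates the mean of a variable with variance at most $w^2$ to accuracy $\varepsilon$, with failure probability $\beta$, from $Cw^2\varepsilon^{-2}\log(2/\beta)$ samples.

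We also need that, if $\Sigma,\Sigma'\succeq\rho I$, then

$$
D^{KL}\big(\mathcal N(m,\Sigma)\,\|\,\mathcal N(m',\Sigma')\big)\le\frac{|m-m'|^2}{2\rho}+\frac{\|\Sigma-\Sigma'\|_F^2}{4\rho^2}. \tag{5}
$$

The bound on the mean term is immediate. The covariance term is half the Bregman divergence of $-\log\det$. The second derivative of this function at $X\succeq\rho I$ in direction $E$ is $\|X^{-1/2}EX^{-1/2}\|_F^2\le\|E\|_F^2/\rho^2$, which gives (5).

### Proof of Lemma 1

Let $s=s_{(m,\Sigma)}$ and $s'=s_{(m',\Sigma')}$ be atoms. Write $z=m+\Sigma^{1/2}\xi$ with $\xi$ standard Gaussian. Then

$$
\log\frac{s(z)}{s'(z)}=k+\tfrac12(\xi^\top B\xi-\mathrm{tr}B)+b^\top\xi,
$$

where

$$
k=D^{KL}(s\|s'),\qquad B=\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2}-I,\qquad b=\Sigma^{1/2}\Sigma'^{-1}(m-m').
$$

The matrix $B$ has the same eigenvalues as $\Sigma'^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}$. Therefore

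$$
\|B\|_{\rm op}\le\lambda,\qquad\|B\|_F\le\|\Sigma-\Sigma'\|_F,\qquad|b|^2\le(1+\lambda)|m-m'|^2.
$$

Work in an eigenbasis of $B$, with eigenvalues $B_i$. We have $|aB_i|\le1/2$, and $-\log(1-x)-x\le x^2$ for $|x|\le1/2$. Hence

$$
\begin{aligned}
\log\mathbb E_s(s/s')^a
&=ak+\sum_i\left[\frac{-\log(1-aB_i)-aB_i}2+\frac{a^2b_i^2}{2(1-aB_i)}\right]\\
&\le a\Big(k+\tfrac12\|B\|_F^2+a|b|^2\Big)\le2aR^2.
\end{aligned}
$$

The last step uses (5) with $\rho=1$ and $a(1+\lambda)\le3/2$. For $q=\int s'\,d\mu$, Jensen's inequality gives $q^{-a}\le\int s'^{-a}\,d\mu$. This proves the first claim.

Next, since $\lambda\le R$ and $R\ge1$,

$$
\|\log(s/s')\|_{L^2(s)}^2=k^2+\tfrac12\|B\|_F^2+|b|^2\le\tfrac14R^4+(1+R)R^2\le\tfrac94R^4.
$$

The $L^4(s)$ norm is thus at most $4.5R^2$. Because $\log(s/q)\le\int\log(s/s')\,d\mu$, Minkowski's inequality gives the same bound for the negative part of $\log(q/s)$.

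For the positive part, Markov's inequality gives $\Pr_s[\log(q/s)>x]\le e^{-x}$. Its $L^4(s)$ norm is therefore at most $24^{1/4}<2.5$. Adding the two bounds proves the second claim.

The third claim follows from $\log(q/p)=\log(q/s)-\log(q^0/s)-\ell$. ∎

### Proof of Lemma 5

Fix $\theta\in\Theta$. For $\theta'$ in a small neighborhood of $\theta$, the ratio $s_{\theta'}/s_\theta$ and each of its derivatives in $\theta'$ are dominated by a function in $L^2(s_\theta)$. Since $h\in L^4(s_\theta)$, the function $g$ is smooth and may be differentiated under the integral.

*Unbiasedness.* In a direction $u=(u_1,U_2)\in\mathcal V$, the derivative of $s_\theta(z)$ is

$$
-u_1^\top\nabla_zs_\theta(z)+\tfrac12\langle U_2,\nabla_z^2s_\theta(z)\rangle.
$$

Write $s_\theta$ as the convolution of the law of $y$ with $\mathcal N(0,I/2)$, and let the derivatives act on the second factor. This gives

$$
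\langle\nabla g(\theta),u\rangle=\mathbb E\big[h(z_1)\langle H(\xi_1),u\rangle\big].
$$

The term $h(z_0)$ in (3) contributes nothing to the mean, because $H(\xi_j)$ is centered and independent of $z_0$.

*Second moment.* For a unit vector $u\in\mathcal V$,

$$
\mathbb E\langle H(\xi),u\rangle^2=2|u_1|^2+2\|U_2\|_F^2=2. \tag{6}
$$

Choose a constant $b$ with $\|h-b\|_{L^4(s_\theta)}\le w$. Given $(y,\xi_0)$, the summands in (3) are independent, with common mean

$$
M(y)=\mathbb E[(h(z_1)-b)H(\xi_1)\mid y].
$$

Apply Cauchy-Schwarz and (6) in the direction of $M(y)$. We get $|M(y)|^2\le2\,\mathbb E[(h(z_1)-b)^2\mid y]$, and so $\mathbb E|M(y)|^2\le2w^2$.

Expanding $H$ in an orthonormal basis of $\mathcal V$ and using hypercontractivity gives $\||H|^2\|_2\le18D$. Also $\|h(z_1)-h(z_0)\|_4\le2w$. Therefore

$$
\mathbb E|\Gamma|^2\le\mathbb E|M(y)|^2+\frac1D\,\mathbb E\big[(h(z_1)-h(z_0))^2|H(\xi_1)|^2\big]\le2w^2+72w^2\le(9w)^2.
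$$

*Divergence.* Only the law of $y$ depends on $\theta$, and its covariance is at least $I/2$. Inequality (5) with $\rho=1/2$ gives $D^{KL}(P_{\theta'}\|P_\theta)\le|\theta'-\theta|^2$. ∎

## B Proofs of Main Results

### Proof of Theorem 4

Write $\Phi=g+\psi$, and let $\theta^\star$ minimize $\Phi$ over $\Theta$. Before step $l$, draw an independent variable $U_l$, uniform on $[0,1]$. Consider two laws for $(U_l,\omega_l)_{l<N}$.

- Under $\mathbb P$, the sample $\omega_l$ is drawn from $P_{\theta_l}$. This is the algorithm, which ignores $U_l$.
- Under $\mathbb Q$, it is drawn from $P_{\bar\theta_l}$, where $\bar\theta_l=\theta_l+U_l(\theta^\star-\theta_l)\in\Theta$.

Under both laws, the iterates are the same functions of the samples. Let $G_l=\Gamma(\omega_l)+\nabla\psi(\theta_l)$.

Conditionally on the history before $U_l$ is drawn,

$$
\mathbb E_{\mathbb Q}\langle\Gamma(\omega_l),\theta_l-\theta^\star\rangle
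=\int_0^1\big\langle\nabla g(\theta_l+u(\theta^\star-\theta_l)),\ \theta_l-\theta^\star\big\rangle\,du
=g(\theta_l)-g(\theta^\star).
$$

Together with the convexity of $\psi$, this yields

$$
\mathbb E_{\mathbb Q}\langle G_l,\theta_l-\theta^\star\rangle\ge\mathbb E_{\mathbb Q}[\Phi(\theta_l)-\Phi(\theta^\star)].
$$

Since $\bar\theta_l\in\Theta$, we also have $\mathbb E_{\mathbb Q}|G_l|^2\le L^2$. Projection does not increase the distance to $\theta^\star$, so

$$
|\theta_{l+1}-\theta^\star|^2\le|\theta_l-\theta^\star|^2-2\eta\langle G_l,\theta_l-\theta^\star\rangle+\eta^2|G_l|^2.
$$

Taking expectations and summing gives

$$
\frac1N\sum_{l<N}\mathbb E_{\mathbb Q}[\Phi(\theta_l)-\Phi(\theta^\star)]\le\frac{R^2}{2\eta N}+\frac{\eta L^2}2=\frac{RL}{\sqrt N}\le\frac\varepsilon2.
$$

By Markov's inequality, the event $E$ in the theorem has $\mathbb Q(E)\ge1/2$.

The chain rule for relative entropy gives

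$$
D^{KL}(\mathbb Q\|\mathbb P)=\sum_{l<N}\mathbb E_{\mathbb Q}D^{KL}(P_{\bar\theta_l}\|P_{\theta_l})\le NR^2\,\mathbb EU_0^2=\frac{NR^2}3.
$$

By data processing,

$$
D^{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(E)\log\frac1{\mathbb P(E)}-\log2.
$$

Hence $\log(1/\mathbb P(E))\le2NR^2/3+\log4$. ∎

### Proof of Theorem 6

Split the run into blocks of $N$ steps. Apply Lemma 5 and Theorem 4 with accuracy $\varepsilon/3$. Whatever its starting point, each block contains an $(\varepsilon/3)$-optimal iterate with conditional probability at least $\frac14e^{-2NR^2/3}$. By the choice of $n$, all blocks fail with probability at most $\beta/2$.

The variance of $h$ under any atom is at most $w^2$. All estimates in step 3 are accurate except with probability $\beta/2$. Outside the two failure events, $g(\hat\theta)\le\min g+\varepsilon/3+2\varepsilon/3$.

The number of evaluations is at most

$$
n\big(D+1+Cw^2\varepsilon^{-2}\log(4n/\beta)\big).
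$$

Since $R\ge1$ and $\varepsilon\le w$, we have $N\le CR^2w^2/\varepsilon^2$, and the stated bound follows. ∎

### Proof of Theorem 2

By Lemma 1, the input to each LMO call has spread at most $w$. By Theorem 6, all $T$ calls are $\varepsilon$-accurate with probability at least $1-\beta$. We work on this event.

Consider one iteration. Write $q=q^t$, $s=s_{\hat\theta_t}$, $\gamma=\gamma_t$, $q'=(1-\gamma)q+\gamma s$ and $h=\log(q/p)$. Then

$$
f(q')=(1-\gamma)f(q)+\gamma\,\mathbb E_sh+D^{KL}(q'\|q). \tag{7}
$$

For every $\tilde q\in\mathrm{conv}(\mathcal A)$,

$$
\mathbb E_sh\le\mathbb E_{\tilde q}h+\varepsilon=f(\tilde q)-D^{KL}(\tilde q\|q)+\varepsilon.
$$

Thus $\mathbb E_sh\le f^\star+\varepsilon$.

For the last term of (7), use $\mathbb E_q\log(q'/q)\le0$, the inequality $\log(1+x)\le x^a/a$, and Lemma 1:

$$
D^{KL}(q'\|q)\le\gamma\,\mathbb E_s\log\Big(1+\gamma\frac sq\Big)\le\frac\gamma a\big(\gamma e^{2R^2}\big)^a.
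$$

The errors $e_t=f(q^t)-f^\star$ therefore satisfy

$$
e_{t+1}\le(1-\gamma_t)e_t+\gamma_t\Big[\varepsilon+\frac1a\big(\gamma_te^{2R^2}\big)^a\Big].
$$

Multiply by $(t+1)(t+2)$ and sum over $t<T$. With $\pi_t=2(t+1)/(T(T+1))$, we obtain

$$
e_T\le\varepsilon+\frac1a\sum_{t<T}\pi_t\big(\gamma_te^{2R^2}\big)^a.
$$

The weights $\pi_t$ sum to one, and $\sum_t\pi_t\gamma_t\le4/(T+1)$. Concavity of $x^a$ gives the error bound.

For the stated choice of $T$, we have $\log T\le CR^2+2R\log(2R/\varepsilon)\le Cw^2R^4/\varepsilon^2$. Multiplying the cost in Theorem 6, at failure probability $\beta/T$, by $T$ gives (2). ∎

### Proof of Corollary 3

Set $B=2\sigma^2L_0^2+2\log(2K/\varepsilon)>1$ and

$$
\Theta=\{\theta:\ \Sigma\succeq I,\ |\theta-\theta^0|\le7\sigma^2B\}.
$$

A1 and A2 hold with $R=14\sigma^2B$ and $v=2L_0\sqrt{\sigma^2+R}$. By Theorem 2, it suffices to show that $f^\star\le f_K+\varepsilon$.

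Fix any $K$ Gaussians $s_i$ with covariances at least $I$. Let $q=\sum_i\alpha_is_i$ minimize $f$ over their weights. We may assume $f(q)\le f(q^0)$, since otherwise $f^\star\le f(q)$ already. Optimality of the weights gives

$$
\mathbb E_{s_i}\log(q/p)=f(q)\qquad\text{whenever }\alpha_i>0. \tag{8}
$$

Delete the components with $\alpha_i<\varepsilon/(2K)$ and renormalize to obtain $q'$. Then $q'\le q/(1-\varepsilon/2)$, so (8) gives $f(q')\le f(q)+\varepsilon$. It remains to show that the retained components lie in $\mathcal A$.

For a retained component, $s_i\le q/\alpha_i$ and (8) give $f(s_i)\le f(q^0)+\log(2K/\varepsilon)$. On the other hand, with $k=D^{KL}(s_i\|q^0)$,

$$
f(s_i)-f(q^0)=k-(\mathbb E_{s_i}\ell-\mathbb E_{q^0}\ell)\ge k-\sigma L_0\sqrt{2k}\ge\frac k2-\sigma^2L_0^2.
$$

Hence $k\le B$. Let $(m,\Sigma)$ be the parameter of $s_i$, and let $x_j$ be the eigenvalues of $\Sigma/\sigma^2$. Then

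$$
2B\ge2k=\frac{|m|^2}{\sigma^2}+\sum_j(x_j-1-\log x_j)\ge\frac{|m|^2}{\sigma^2}+\sum_j(\sqrt{x_j}-1)^2.
$$

It follows that $|m|\le\sigma\sqrt{2B}$ and

$$
\|\Sigma-\sigma^2I\|_F\le\sigma^2\sqrt{2B}\,(2+\sqrt{2B})\le5\sigma^2B.
$$

Thus $(m,\Sigma)\in\Theta$. ∎

### Proof of Corollary 7

(a) Write $f(s_\theta)=\psi(\theta)+g(\theta)$, with $\psi(\theta)=D^{KL}(s_\theta\|q^0)$ and $g(\theta)=-\mathbb E_{s_\theta}\ell$. The function $\psi$ is explicit and convex. If $\theta^0=(m_0,\Sigma_0)$, its gradient before projection onto $\mathcal V$ is

$$
\Big(\Sigma_0^{-1}(m-m_0),\ \tfrac12\Sigma_0^{-1}(\Sigma-\Sigma_0)\Sigma^{-1}\Big),
$$

which has norm at most $R$. Apply Lemma 5 to $h=-\ell$, and then Theorem 4 with $L=9v+R$. Repeat blocks and select the best iterate as in the proof of Theorem 6.

(b) Take $P_\theta=s_\theta$, which satisfies the divergence hypothesis by (5). For a mixture $q$, the vector $\nabla\log(q/q^0)(z)$ is a weighted average of the component means minus $m_0$. Its norm is at most $R$. Thus $h=\log(q/q^0)-\ell$ is $L$-Lipschitz with $L=L_0+R$.

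The projection of $\nabla h(z)$ onto $\mathcal V$ is therefore an unbiased estimate of $\nabla g$ with norm at most $L$. Also $\mathrm{Var}_{s_\theta}h\le L^2$. The proofs of Theorems 6 and 2 now apply with one sample per step. ∎

### Proof of Proposition 8

Let $\chi(x)=1$ for $2\le|x|\le4$, and $\chi(x)=-1$ otherwise. Take $p(z)=q^0(z)e^{-\chi(z_1)}$. Then $v\le1$ and $h(z)=\chi(z_1)$. The objective depends only on the first coordinate $x$ of $\theta$, and equals

$$
g_1(x)=-1+2\Pr[2\le|x+\xi|\le4],\qquad\xi\sim\mathcal N(0,1).
$$

This function is even. It is convex on $[-1,1]$, because the normal density is convex outside $[-1,1]$. Also $g_1''\le\mathbb E|\xi^2-1|<1$, $g_1(0)>-0.92$ and $g_1(10)<-0.99$. Every $0.05$-optimal point therefore has $|x|>1$. Let $\tau$ be the first time an iterate has $|x|>1$. We must bound $\Pr[\tau\le n]$.

*Removing the projections.* Projection at step $l$ multiplies by some $\kappa_l\in(0,1]$. Put

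$$
\Lambda_l=\prod_{i<l}\kappa_i^{-1},\qquad\Lambda_l\theta_l=(X_l,Y_l)\in\mathbb R\times\mathbb R^{d-1},\qquad b_l=\frac{\Lambda_l\eta}{\sqrt S},\qquad V_l=\sum_{i<l}b_i^2.
$$

The value $b_l$ is determined before step $l$. Since $\chi^2=1$, the increment $Y_{l+1}-Y_l$ is conditionally $\mathcal N(0,b_l^2I)$. We may thus realize $Y_l=W(V_l)$ for a standard Brownian motion $W$ in $\mathbb R^{d-1}$.

For $l<\tau$, the bounds on $g_1''$ and $\eta\le1$ give

$$
X_{l+1}=\rho_lX_l+b_l\zeta_l,
$$

where $\rho_l\in[0,1]$ is determined before step $l$. Conditionally, $\zeta_l$ is a normalized sum of independent centered copies of a variable with absolute value $|\xi|$. Hence $\mathbb E[e^{u\zeta_l}\mid\text{past}]\le e^{C_0u^2}$ for an absolute constant $C_0$. For every $u$, the process $\cosh(uX_l)e^{-C_0u^2V_l}$, stopped at $\tau$, is then a supermartingale starting at $1$.

*One scale.* Fix $r>0$. Except with probability $Ce^{-cd}$, two things hold: $|W(r)|\ge\sqrt{dr}/2$, and the component of $W$ along $W(r)$ moves by at most $\sqrt{dr}/4$ during $[r,2r]$. In that case $|W|\ge\sqrt{dr}/4$ throughout $[r,2r]$.

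Since $|\theta_\tau|\le10$, we have $|X_\tau|\ge|Y_\tau|/10$. If also $V_\tau\in[r,2r)$, then $|X_\tau|\ge\sqrt{dr}/40$. The supermartingale with $u=\sqrt{d/r}/(160C_0)$ bounds the probability of this by $2e^{-cd}$. Therefore

$$
\Pr[\tau<\infty,\ V_\tau\in[r,2r)]\le Ce^{-cd}.
$$

*Counting scales.* On $\{\tau\le n\}$ we have $b_0^2\le V_\tau\le n\Lambda_n^2b_0^2$. Moreover, $\kappa_l^{-1}\le1+|G_l|$ and $\mathbb E[|G_l|\mid\text{past}]\le\sqrt d$. By Markov's inequality, $\Lambda_n\le e^d(1+\sqrt d)^n$ except with probability $e^{-d}$.

At most $Cnd$ dyadic intervals then cover the possible values of $V_\tau$. A union bound, with a smaller $c$, completes the proof. ∎

### Proof of Theorem 9

Take a formula as in Gap-ETH, with $n$ sufficiently large in terms of $R$ and $v$. Rounding the scale factors $r$ and $t$ below to nearby rationals affects only the constants.

*The atoms.* Give each of the $3n$ variable occurrences $o$ a vector $y_o\in\mathbb R^2$, so that $d=6n$. Let $\pm e_1$ encode "true" and $\pm e_2$ encode "false". For each clause, take the convex hull of all triples in $\{\pm e_1,\pm e_2\}^3$ whose encoded values satisfy it. Let $\mathcal K$ be the product of these polytopes, and set

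$$
\rho=\frac{R^2}4,\qquad r^2=\frac\rho{3n},\qquad\Theta=r\mathcal K,\qquad\Sigma=I.
$$

Then $0\in\Theta$ and $|\theta|^2\le\rho$ on $\Theta$, so A1 holds. Take $q^0=\mathcal N(0,I)$.

*The posterior.* Let $\Pi$ be the orthogonal projection that replaces each $y_o$ by the average over all occurrences of the same variable. With $t=v/(6\sqrt n)<1$, define

$$
p(z)=q^0(z)\exp\!\Big(\frac t2\big(|\Pi z|^2-\mathrm{rank}\,\Pi\big)\Big).
$$

This is an unnormalized Gaussian. Under $s_\theta$, the variance of $\ell$ is

$$
t^2\big(\tfrac12\mathrm{rank}\,\Pi+|\Pi\theta|^2\big)\le4nt^2.
$$

Hypercontractivity gives $\mathrm{spr}(\ell)\le6t\sqrt n=v$, so A2 holds. For a mixture $q$ with mixing measure $\mu$,

$$
f(q)=D^{KL}(q\|q^0)-\frac t2\int|\Pi\theta|^2\,d\mu(\theta). \tag{9}
$$

Put $\delta_1=\delta_0/(3\Delta)$ and $\varepsilon=t\rho\delta_1/8$.

*Formulas far from satisfiable.* Suppose every assignment violates at least $\delta_0n$ clauses. Let $y$ be a vertex of $\mathcal K$. Assign to each variable the value encoded by its first occurrence. Every violated clause contains a variable whose occurrence vectors are not all equal, so there are at least $\delta_0n/\Delta$ such variables.

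Two distinct vectors in $\{\pm e_1,\pm e_2\}$ have squared distance at least $2$. Each such variable therefore contributes at least $1$ to $|y-\Pi y|^2$. Hence $|\Pi y|^2\le3n(1-\delta_1)$. By convexity,

$$
|\Pi\theta|^2\le\rho(1-\delta_1)\qquad\text{for all }\theta\in\Theta. \tag{10}
$$

*Satisfiable formulas.* Encode a satisfying assignment, and multiply all occurrences of each variable by a common random sign, independently across variables. This defines a law $\mu$ on $\Theta$ with $|\Pi\theta|^2=\rho$ almost surely.

The random signs keep the resulting mixture $q_\mu$ close to $q^0$. Let $k_x\le\Delta$ be the number of occurrences of variable $x$, and let $\theta,\theta'$ be independent draws from $\mu$. Then

$$
\begin{aligned}
D^{KL}(q_\mu\|q^0)&\le\log\int\frac{q_\mu^2}{q^0}
=\log\mathbb Ee^{\langle\theta,\theta'\rangle}
=\sum_x\log\cosh(r^2k_x)\\
&\le\frac{r^4}2\sum_xk_x^2\le\frac{\rho^2\Delta}{6n}\le\varepsilon.
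\end{aligned}
$$

The last inequality holds for large $n$, because $\varepsilon$ is of order $n^{-1/2}$. By (9), $f^\star\le-t\rho/2+\varepsilon$.

Any mixture $q$ with $f(q)\le f^\star+\varepsilon$ thus has $f(q)\le-t\rho/2+2\varepsilon$. The first term of (9) is nonnegative, so one of its components satisfies

$$
|\Pi\theta|^2\ge\rho-\frac{4\varepsilon}t=\rho\Big(1-\frac{\delta_1}2\Big). \tag{11}
$$

*The reduction.* Run the supposed algorithm and test whether an output component satisfies (11). By (10), this distinguishes the two kinds of formulas with probability at least $2/3$. Finally,

$$
\frac{v^2R^4}{\varepsilon^2}=\frac{36864\,n}{\delta_1^2}.
$$

With $c_1=c_0\delta_1^2/73728$, the running time would be $\mathrm{poly}(n)\,e^{c_0n/2}$, contradicting Gap-ETH. ∎
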